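\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\WW}{\mathbb W}
\newcommand{\LL}{\mathbb L}
\newcommand{\RR}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\PC}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Roughness Control in Regularized Multivariate Functional Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized multivariate functional principal component analysis (ReMFPCA) gives each of $p$ functional variables its own smoothing parameter. This paper asks whether these parameters can be tuned to deliver the direction of largest variance under a prescribed roughness budget for each variable. With one variable they can. With two, three or four variables, the best tuned leading component may retain only half of the attainable variance, and the constant $1/2$ is exact. For large $p$, retaining all of that variance costs a worst-case factor $(2+o(1))\log p$ in roughness. Nevertheless, an optimal direction always appears among the first $p$ regularized components for some smoothing vector, and $p-1$ components do not suffice. Sampling error alone can also cause a loss. For three independent Brownian motions the population problem has none, yet the sample version loses a nonvanishing fraction of variance with limiting probability $2/\sqrt3-1$.
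\end{abstract}

\section{Introduction}
Functional principal component analysis (FPCA) summarizes a sample of curves by a few modes of variation. The estimated principal components (PCs) are often rough, so they are usually smoothed by a penalty \citep{rice,silverman}. The large-sample behavior of Silverman's method was studied further by \citet{qi}.

Multivariate FPCA treats several curves per subject jointly \citep{happ}. \citet{haghbin} introduced its regularized version, ReMFPCA, with one smoothing parameter per variable, and proved existence and consistency. \citet{zhao} developed a singular value formulation with the same kind of penalty. The vector of parameters is meant to let the analyst set the smoothness of each variable separately. To our knowledge, it has not been asked whether it can do so. If we state how rough each variable may be, does some smoothing vector return the best direction within those limits?

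Optimization theory gives partial answers. Quadratic problems with very few constraints have a hidden convexity \citep{brickman,pataki}. For general nonnegative criteria, minimizers of weighted sums approximate every other solution within a factor equal to the number of criteria, and this is tight \citep{bazgan}. For quadratic criteria, the closest results are those of \citet{nrt} and \citet{he}. They bound the gap between a problem with $m$ constraints and its semidefinite relaxation, in the latter case by $2\log(174m\mu)$, where $\mu\le m$ is a rank. \citet{yuan} showed that the Lagrangian of a problem with two ellipsoidal constraints needs at most one eigenvalue of the wrong sign, and index bounds of this type belong to the topology of systems of quadrics \citep{agrachev}. Our positive results adapt these ideas. A relaxation gap, however, does not say how good the eigenvectors at \emph{other} multipliers are. A lower bound for ReMFPCA must hold for every smoothing vector at once.

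We prove such lower bounds and match them. This gives the exact worst-case loss of variance for $p\le4$, the asymptotically exact cost in roughness for large $p$, and the exact number of components needed to avoid any loss. We also find the limiting probability of a loss in samples of independent variables.

Section \ref{notation} fixes notation, and Section \ref{review} recalls ReMFPCA. Section \ref{main} states the results, and Section \ref{implement} describes their computational use. Section \ref{conclusion} discusses what remains open. All proofs are in the appendix.

\section{Preliminary Notations}\label{notation}
Let $\mathcal T_1,\dots,\mathcal T_p$ be nondegenerate compact intervals and $\HH=\prod_jL^2(\mathcal T_j)$. Let $\WW\subset\HH$ be the product of the Sobolev spaces of functions with square integrable second derivative. A covariance operator $\C$ is a positive semidefinite trace-class operator on $\HH$. For $\varphi=(\varphi_1,\dots,\varphi_p)\in\WW$, define the variance, squared norm and roughness forms
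\[
V(\varphi)=\langle\C\varphi,\varphi\rangle_\HH,\qquad
N(\varphi)=\|\varphi\|_\HH^2,\qquad
R_j(\varphi)=\int_{\mathcal T_j}(\varphi_j'')^2 .
\]
With squared norm $N+\sum_jR_j$, the space $\WW$ is a Hilbert space compactly embedded in $\HH$. Hence $V$ and $N$ are continuous along weakly convergent sequences in $\WW$, and each $R_j$ is lower semicontinuous along them. We call $\varphi$ a unit vector if $N(\varphi)=1$.

For a quadratic form $q$, we write $q(\varphi,\eta)$ for its symmetric bilinear form and $\ker q=\{\varphi:q(\varphi,\cdot)=0\}$. The index $\ind q$ is the largest dimension of a subspace on which $q$ is positive definite. Finally, $\LL\subset\WW$ is the $2p$-dimensional space of vectors with affine components.

\section{Regularized multivariate functional PCA}\label{review}
Given $\alpha\in[0,\infty)^p$, ReMFPCA successively maximizes $V/(N+\sum_j\alpha_jR_j)$, with orthogonality measured by the denominator. To an eigenvalue $\lambda>0$ we associate
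\begin{equation}\label{lag}
\Lambda=V-\lambda N-\sum_{j=1}^p\beta_jR_j,\qquad \beta=\lambda\alpha .
\end{equation}
By the min--max principle, a nonzero $\psi\in\WW$ is an eigenfunction for $\lambda$, and $\lambda$ is one of the $k$ largest eigenvalues, exactly when
\begin{equation}\label{order}
\psi\in\ker\Lambda\quad\text{and}\quad\ind\Lambda\le k-1 .
\end{equation}
Let $\PC_k$ be the set of unit vectors that satisfy \eqref{order} for some $\lambda>0$ and $\beta\ge0$. Thus $\PC_1$ contains every normalized leading PC of finite roughness that any tuning rule can produce, with any way of breaking ties.

\section{Constrained Formulation}\label{main}
For a vector of roughness budgets $r\in(0,\infty)^p$, consider
\begin{equation}\label{con}
v_*(r)=\max\{V(\varphi):\ N(\varphi)=1,\ R_j(\varphi)\le r_j\text{ for all }j\}.
\end{equation}
The maximum is attained by weak compactness. The best that a leading regularized PC can do under the same budgets is
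\[
v_1(r)=\sup\{V(\psi):\ \psi\in\PC_1,\ R_j(\psi)\le r_j\text{ for all }j\}.
\]
We assume throughout:
\begin{itemize}
\item[A1.] The form $V$ is positive definite on $\LL$.
\end{itemize}
This holds whenever $\C$ is injective, as in \citet{haghbin}. It is an open condition in operator norm, so it then holds almost surely for all sufficiently large samples.

\subsection{Existence of Solutions}
The first result says that ReMFPCA always contains a solution of \eqref{con}, although it may rank that solution as low as $p$th.

\begin{theorem}\label{thm-order}
Under A1, for every $r$, some solution of \eqref{con} belongs to $\PC_p$. For every $p\ge2$ there are $\C$ satisfying A1 and $r$ for which no solution belongs to $\PC_{p-1}$.
\end{theorem}

Leading PCs meet the budgets only on average, in the following sense.

\begin{lemma}\label{mix}
Under A1, for every $r$ there are $\lambda>0$ and $\beta\ge0$ with $\Lambda\le0$, and $\varphi^1,\dots,\varphi^{p+2}\in\ker\Lambda$, such that
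\[
\sum_lN(\varphi^l)=1,\quad \sum_lR_j(\varphi^l)\le r_j,\quad
\sum_lV(\varphi^l)=\lambda+\beta\cdot r\ge v_*(r).
\]
\end{lemma}

\subsection{Sharp Worst-Case Bounds}
We measure the cost of penalization in two ways. Let $\gamma_p$ be the infimum of $v_1(r)/v_*(r)$ over all $r$ and all $\C$ satisfying A1. Let $\kappa_{p,k}$ be the infimum of those $K\ge1$ such that, for all such $r$ and $\C$, some $\psi\in\PC_k$ satisfies
\[
V(\psi)\ge v_*(r),\qquad R_j(\psi)\le Kr_j\quad\text{for all }j .
\]

\begin{theorem}\label{thm-half}
We have $\gamma_1=\kappa_{1,1}=1$ and
\[
\gamma_p=\tfrac12,\qquad\kappa_{p,1}=2\qquad(p=2,3,4).
\]
Moreover, for every $p\ge2$ and $\delta>0$ there are $r$ and a nonempty set of covariance operators, open in operator norm, on which A1 holds and $v_1(r)\le(\frac12+\delta)v_*(r)$.
\end{theorem}

By openness, the loss also occurs for operators with smooth eigenfunctions and distinct positive eigenvalues, and it persists in large samples from them.

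\begin{theorem}\label{thm-log}
For all $p$,
\[
1/\gamma_p\le\kappa_{p,1}\le\bigl(1+\sqrt{2\log p}\bigr)^2 .
\]
If $0\le\theta<1$ and $k\le p^\theta$, then $\kappa_{p,k}\ge(2-2\theta-o(1))\log p$ as $p\to\infty$. In particular, $\kappa_{p,k}=(2+o(1))\log p$ whenever $k=p^{o(1)}$.
\end{theorem}

Thus inspecting a fixed number of further components does not even improve the constant $2$, while inspecting $p$ of them removes the cost entirely.

\subsection{Asymptotic Results}
The next result concerns ordinary data. Hats denote quantities computed from the sample covariance operator of $n$ independent copies of $(X_1,\dots,X_p)$, where $p\ge2$. We assume:
\begin{itemize}
\item[A2.] The variables $X_1,\dots,X_p$ are independent and identically distributed, with $E\|X_1\|^2<\infty$ and covariance operator $\C_0$.
\item[A3.] For a given $a>0$, the largest eigenvalue $\lambda_0$ of univariate regularized FPCA of $\C_0$ with parameter $a$ is simple. Its unit eigenfunction $f$ is not an eigenfunction of $\C_0$.
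\end{itemize}
The last condition says that smoothing changes the PC. Since
\begin{equation}\label{uni}
\langle\C_0f,h\rangle=\lambda_0\langle f,h\rangle+\lambda_0a\langle f'',h''\rangle
\quad\text{for all }h,
\end{equation}
it implies $f''\ne0$.

Brownian motion on $[0,1]$ satisfies A1 and, for every $a>0$, A3. Indeed, the constant function gives $\lambda_0\ge1/3$, while the second eigenvalue is at most $4/(9\pi^2)$. Every eigenfunction of $\C_0$ has nonzero integral and is not affine. If $f$ were one, taking $h=1$ and then $h=f$ in \eqref{uni} would force $f''=0$.

For independent standard normal variables $G_{ij}$, $i<j$, put
\[
\pi_p=2^{p-1}\,P\Bigl\{\sum_{i<j}G_{ij}(y_i-y_j)^2\ge0\text{ for all }y\in\RR^p\Bigr\}.
\]

\begin{theorem}\label{thm-sample}
Assume A1--A3 and let $r_j=\|f''\|^2/p$. Every population solution of \eqref{con} lies in $\PC_1$. For the sample problem,
\begin{gather*}
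\lim_{n\to\infty}P\{\text{some solution lies in }\widehat\PC_1\}=\pi_p,\\
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\{\hat v_1(r)\ge(1-\delta)\hat v_*(r)\}=\pi_p .
\end{gather*}
\end{theorem}

\begin{corollary}\label{cor}
We have $\pi_2=1$, $\pi_3=2-2/\sqrt3\approx0.845$, and $\pi_p\to0$ as $p\to\infty$.
\end{corollary}

The sample cross-covariances are of order $n^{-1/2}$. With limiting probability $1-\pi_p$, they nevertheless cause a relative loss that does not shrink with $n$. The number $\pi_p$ is the Gaussian measure of the region where the semidefinite relaxation of Max-Cut is exact. \citet{cifuentes} describe this region, including its four circular cones for $p=3$.

\section{Implementation Strategy}\label{implement}
Lemma \ref{mix} and the guarantees derived from it hold, with the same proofs, in any finite-dimensional subspace of $\WW$ containing $\LL$, such as a cubic spline space. Write $\mathbf V,\mathbf N,\mathbf R_j$ for the matrices of the forms in a basis. The lemma then corresponds to the semidefinite program
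\[
\max\{\tr\mathbf{VY}:\ \mathbf Y\succeq0,\ \tr\mathbf{NY}=1,\ \tr\mathbf R_j\mathbf Y\le r_j\}.
\]
Its dual minimizes $\lambda+\beta\cdot r$ subject to $\beta\ge0$ and $\lambda\mathbf N+\sum_j\beta_j\mathbf R_j\succeq\mathbf V$. Setting $\alpha=\beta/\lambda$ converts budgets into a smoothing vector without a grid search. An optimal $\mathbf Y$ of rank one gives a leading PC that solves \eqref{con} in the subspace. Otherwise, the constructions in the appendix select a leading PC from the range of $\mathbf Y$.

\section{Conclusion}\label{conclusion}
For one functional variable, every roughness budget can be met optimally by tuning the penalty. This fails for two variables, where half of the variance can be lost. It is restored if the first $p$ components are inspected.

We have not determined the order of $\gamma_p$ for large $p$. The results place it between $(1+\sqrt{2\log p})^{-2}$ and $1/2$. The examples behind Theorem \ref{thm-log} have nearly tied variances, so they do not decide whether giving up a fixed fraction of variance removes the logarithm. The limiting distribution of the loss in Theorem \ref{thm-sample} also remains to be found.

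\appendix
\section*{Appendix}
\section{Proofs}
We often use the fact that a bound $\ind q\le k$ passes to pointwise limits of quadratic forms. It holds because positive definiteness on a fixed finite-dimensional subspace is an open condition.

\begin{proof}[Proof of Lemma \ref{mix}]
Let $w(r)$ be the maximum of $\sum_lV(\varphi^l)$ over $(p+2)$-tuples with $\sum_lN(\varphi^l)=1$ and $\sum_lR_j(\varphi^l)\le r_j$. It is attained, and $v_*(r)\le w(r)\le\|\C\|$. By Carath\'eodory's theorem, the sums of $p+2$ values of $(V,N,R_1,\dots,R_p)$ form a convex cone. Hence $w$ is concave and nondecreasing on $(0,\infty)^p$.

Let $\beta\ge0$ be a supergradient of $w$ at $r$, and put $\lambda=w(r)-\beta\cdot r$. For a unit $\varphi$ and any $r'$ with $r_j'>R_j(\varphi)$, we have $V(\varphi)\le w(r')\le\lambda+\beta\cdot r'$. Thus $\Lambda\le0$, and restricting to $\LL$ gives $\lambda>0$. A maximizing tuple satisfies $\sum_l\Lambda(\varphi^l)\ge w(r)-\lambda-\beta\cdot r=0$. Since $\Lambda\le0$, each $\varphi^l$ lies in $\ker\Lambda$.
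\end{proof}

\begin{lemma}\label{upper}
We have $\kappa_{1,1}=1$, and $\kappa_{p,1}\le2$ for $p\le4$. For all $p$, $1/\gamma_p\le\kappa_{p,1}\le(1+\sqrt{2\log p})^2$.
\end{lemma}

\begin{proof}
Take the tuple of Lemma \ref{mix} and put $q=V-(\lambda+\beta\cdot r)N$, so that $\sum_lq(\varphi^l)=0$. A nonzero $\varphi\in\ker\Lambda$ with $q(\varphi)=0$ normalizes to a member of $\PC_1$ with variance at least $v_*(r)$. An orthogonal transformation of the tuple preserves the sum of the values of any quadratic form.

\emph{Small $p$.} We use the rank reduction of \citet{pataki} and the rotation of \citet{sturm}. Among tuples in $\ker\Lambda$ with the same sums of $N,R_1,\dots,R_p$, choose one of minimal length $d$. The sum of $V$ is also unchanged, since $\Lambda$ vanishes on its kernel.

Suppose $d(d+1)/2>p+1$. Then a nonzero symmetric $d\times d$ matrix $\Delta$ is orthogonal to the Gram matrices of the tuple for these $p+1$ forms. Scale $\Delta$ so that $I+\Delta$ is positive semidefinite and singular, and write $I+\Delta=\sum_{i<d}c_ic_i^\top$. The vectors $\sum_lc_{il}\varphi^l$ form a shorter tuple, a contradiction.

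Hence $d=1$ if $p=1$, and $d\le2$ if $p\le4$. If $d=1$, the single vector meets the budgets. If $d=2$, the intermediate value theorem gives a rotation of the pair after which $q(\varphi^1)=q(\varphi^2)=0$. One of the two has $N\ge1/2$, and therefore $R_j/N\le2r_j$.

\emph{General $p\ge2$.} We follow the random sign method of \citet{nrt}. Rotate the tuple so that the matrix $q(\varphi^l,\varphi^m)$ is diagonal. Put $\varphi=\sum_l\xi_l\varphi^l$ with independent uniform signs $\xi_l$. Then $q(\varphi)=0$ always, and $EN(\varphi)=1$. Also $R_j(\varphi)/r_j=\xi^\top A\xi$ with $A\succeq0$ and $\tr A\le1$. For an independent standard Gaussian vector $g$ and $0<t<1/2$,
\[
Ee^{t\xi^\top A\xi}=Ee^{\sqrt{2t}\,g^\top A^{1/2}\xi}\le Ee^{tg^\top Ag}
=\det(I-2tA)^{-1/2}\le(1-2t)^{-1/2}.
\]
Take $s=\sqrt{2\log p}$ and $2t=s/(1+s)$. Jensen's inequality gives
\[
E\max_j\frac{R_j(\varphi)}{r_j}\le\frac{1+s}{s}\bigl(s^2+\log(1+s)\bigr)<(1+s)^2EN(\varphi).
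\]
For some choice of signs, therefore, $\max_jR_j(\varphi)/r_j<(1+s)^2N(\varphi)$. In particular, this $\varphi$ is nonzero.

\emph{The variance ratio.} Let $K>\kappa_{p,1}$ and let $\varphi$ solve \eqref{con}. Choose a unit $e\in\LL$ with $N(\varphi,e)=0$ and $V(\varphi,e)\ge0$. The vector $K^{-1/2}\varphi+(1-1/K)^{1/2}e$ shows that $v_*(r/K)\ge v_*(r)/K$. Applying the definition of $\kappa_{p,1}$ to the budgets $r/K$ gives $v_1(r)\ge v_*(r)/K$.
\end{proof}

The next two lemmas turn matrices into functional examples.

\begin{lemma}\label{embed}
Let $A_0,\dots,A_p$ be positive definite forms on $\RR^d$. There are $\rho>0$ and a linear map $J:\RR^d\to\WW$ with $N(Jx)=A_0(x)$ and $R_j(Jx)=\rho A_j(x)$. Each $Jx$ is $\HH$-orthogonal to $\LL$ and has smooth components that vanish near the endpoints.
\end{lemma}

\begin{proof}
Choose coordinates with $A_0(x)=|x|^2$. Fix $b\in C_c^\infty(0,1)$ of unit norm, orthogonal to affine functions. Its normalized copy on an interval of length $\ell$ has roughness $\ell^{-4}\|b''\|^2$. Let $(a_{jl},e_{jl})$ be orthonormal eigenpairs of $A_j$. For large $\rho$, we can place in $\mathcal T_j$ disjoint normalized copies $b_{jl}$ of roughness $p\rho a_{jl}$. Set $(Jx)_j=p^{-1/2}\sum_l\langle x,e_{jl}\rangle b_{jl}$.
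\end{proof}

\begin{lemma}\label{transfer}
Let $q_0,\dots,q_p$ be quadratic forms on $\RR^d$ that vanish at a unit vector $x_*$. Suppose that $A_j=\sigma|\cdot|^2-q_j$ is positive definite for $j\ge1$. Then there are a unit vector $x$ and a probability vector $(b_0,\dots,b_p)$ such that
\begin{itemize}
\item[(i)] $q_0(x)\ge0$, and $A_j(x)\le\kappa_{p,k}\sigma$ for $j\ge1$;
\item[(ii)] $x$ is an eigenvector of $\sum_ib_iq_i$, and at most $k-1$ eigenvalues, counted with multiplicity, exceed its eigenvalue.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma \ref{embed} with $A_0=|\cdot|^2$. Let $J^*$ be the $\HH$-adjoint of $J$, and $P_\LL$ the orthogonal projection onto $\LL$. For small $\eps>0$,
\[
V_\eps(\varphi)=|J^*\varphi|^2+\eps q_0(J^*\varphi)+\tfrac12N(P_\LL\varphi)
\]
is a covariance form satisfying A1. With $r_j=\rho\sigma$, the vector $Jx_*$ gives $v_*(r)\ge1$. So some $\psi_\eps\in\PC_k$ has $V_\eps(\psi_\eps)\ge1$ and $R_j(\psi_\eps)\le(\kappa_{p,k}+\eps)\rho\sigma$.

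Write $\psi_\eps=Jx_\eps+\eta_\eps$ with $J^*\eta_\eps=0$. The variance bound gives $N(\eta_\eps)\le2\eps q_0(x_\eps)$. Along a sequence $\eps\to0$, therefore, $x_\eps$ tends to a unit vector $x$ and $\eta_\eps\to0$ weakly in $\WW$. Lower semicontinuity gives (i).

Let $\lambda,\beta,\Lambda$ belong to $\psi_\eps$ as in \eqref{order}. Put $t=\eps+\rho\sum_j\beta_j$, $b^\eps=(\eps,\rho\beta_1,\dots,\rho\beta_p)/t$ and $\mu_\eps=(\lambda-1)/t$. We may assume $b^\eps\to b$. For $y\in\RR^d$,
\[
t^{-1}\Lambda(Jy)=b_0^\eps q_0(y)-\sum_jb_j^\eps A_j(y)-\mu_\eps|y|^2 .
\]
Since $\psi_\eps\in\ker\Lambda$,
\[
t^{-1}\Lambda(Jx_\eps,Jy)=\rho^{-1}\sum_jb_j^\eps R_j(\eta_\eps,Jy)\to0 .
\]
Taking $y=x$ shows that $\mu_\eps$ converges. The limit of $t^{-1}\Lambda(J\cdot)$ thus exists, has $x$ in its kernel, and has index at most $k-1$. It differs from $\sum_ib_iq_i$ by a multiple of $|\cdot|^2$, which proves (ii).
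\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-order}]
Let $\varphi$ solve \eqref{con}, and put $q=V-v_*(r)N$ and $g_j=R_j-r_jN$. By homogeneity,
\begin{equation}\label{opt}
g_j(\eta)\le0\text{ for all }j\quad\Longrightarrow\quad q(\eta)\le0 .
\end{equation}
Call $j$ active if $g_j(\varphi)=0$.

\emph{Step 1: generic budgets.} Suppose $\sum_jc_jg_j(\varphi,\cdot)=0$, where $c\ne0$ vanishes at inactive indices. With $\sigma=c\cdot r$, we get $c_j\langle\varphi_j'',h''\rangle=\sigma\langle\varphi_j,h\rangle$ for all $j$ and $h$. In particular $c_jr_j=\sigma\|\varphi_j\|^2$, so $\sigma\ne0$. Every nonzero $\varphi_j$ is then an eigenfunction of the $j$th roughness form, with eigenvalue $\omega_j=r_j/\|\varphi_j\|^2$. Hence $\sum_{j:\varphi_j\ne0}r_j/\omega_j=1$.

Each roughness form has countably many eigenvalues, so this confines $r$ to countably many hyperplanes. Assume first that $r$ lies outside them. The active gradients are then independent. The Karush--Kuhn--Tucker theorem gives $\beta\ge0$, zero at inactive indices, such that $\varphi$ lies in the kernel of $\Lambda=q-\sum_j\beta_jg_j$. This is \eqref{lag} with $\lambda=v_*(r)-\beta\cdot r$.

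\emph{Step 2: the index.} Suppose that $\Lambda$ is positive definite on a $p$-dimensional space $F$. Put $\tilde g_j=R_j-R_j(\varphi)N$. Then $\tilde g_j(\varphi)=0$ and $g_j\le\tilde g_j$, with equality for active $j$. Define maps $F\to\RR^p$ by
\[
Th=\bigl(2\tilde g_j(\varphi,h)\bigr)_j,\qquad S(h)=\bigl(\tilde g_j(h)\bigr)_j .
\]

If $Th=0$ for some $h\ne0$, the implicit function theorem gives a curve $\eta_s=\varphi+sh+O(s^2)$ on which the active $g_j$ vanish. The other $g_j$ stay negative for small $s$. Then $q(\eta_s)=\Lambda(\eta_s)=s^2\Lambda(h)+O(s^3)$, which contradicts \eqref{opt}.

So $T$ is invertible. We claim that $T^{-1}S(h)=-th$ for some $h\ne0$ and $t\in\RR$; this is a classical property of quadratic maps \citep{kaplan}. It is trivial for $p=1$. If it failed for $p\ge2$, the normalized tangential part of $T^{-1}S$ would be an even self-map of a Euclidean sphere in $F$. Being a unit tangent field, this map is homotopic to the identity. But an even map factors through projective space and has even degree. This proves the claim.

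Now $\eta=t\varphi+h$ satisfies $(\tilde g_j(\eta))_j=tTh+S(h)=0$. Thus $g_j(\eta)\le0$ for all $j$, with equality for active $j$. It follows that $q(\eta)=\Lambda(\eta)=\Lambda(h)>0$, again contradicting \eqref{opt}. Hence $\ind\Lambda\le p-1$.

Let $\nu>0$ be the minimum of $V$ over unit vectors of $\LL$. Since $\Lambda=V-\lambda N$ on $\LL$ and $\dim\LL=2p$, the index bound forces $\lambda\ge\nu$. Thus $\varphi\in\PC_p$.

\emph{Step 3: all budgets.} Take generic $r^m\ge r$ with $r^m\to r$. The corresponding multipliers satisfy $\lambda^m\ge\nu$ and $\lambda^m+\beta^m\cdot r^m\le\|\C\|$. Along a subsequence they converge, and the solutions converge weakly in $\WW$. The limit solves \eqref{con} and satisfies \eqref{order} with $k=p$.

\emph{Step 4: sharpness.} Let $p\ge2$. On vectors $(t,u,z)\in\RR\times\RR^{p-1}\times\RR$, set
\[
h_j=tu_j\ \ (1\le j<p),\qquad h_p=tz-|u|^2-z^2,\qquad h_0=-\sum_{j=1}^ph_j .
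\]
Let $\Theta=|u|^2-z^2$, $\eps=1/(4p^2)$, $q_i=h_i+\eps\Theta$ and $x_*=(1,0,0)$. If $\kappa_{p,p-1}=1$, Lemma \ref{transfer} with a large $\sigma$ gives a unit $x=(t,u,z)$ at which every $q_i$ is nonnegative.

Summing gives $\Theta\ge0$, so $|z|\le|u|$. Since $h_i\ge-\eps\Theta$ and $\sum_ih_i=0$, we have $|h_i|\le p\eps|u|^2$. If $u\ne0$, its largest coordinate gives $|t|\le p^{3/2}\eps|u|$. Then $-h_p\ge\frac34|u|^2>p\eps|u|^2$, a contradiction. Hence $x=\pm x_*$.

The coefficients of $tu_j$ and $tz$ show that $x_*$ is an eigenvector of $\sum_ib_iq_i$ only if all $b_i$ are equal. In that case the sum is $\eps\Theta$, which has $p-1$ eigenvalues above that of $x_*$. This contradicts (ii), so $\kappa_{p,p-1}>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-half}]
By Lemma \ref{upper}, it suffices to prove the last assertion. We place all good roughness profiles inside an ellipse traced by a double eigenvalue. A related obstruction is known in density functional theory \citep{penz}.

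\emph{Step 1: the ellipse.} Fix $0<\eps<1/2$. For $\tau\ge0$, put $\ell(y)=(\tau y_0+y_1+y_2)/2$. On the plane $\ell=1$ use the coordinates $s=(y_1-y_2)/2$ and $h=y_0$, so that $y_{1,2}=1-\tau h/2\pm s$. Consider the curve and the triangle
\begin{align*}
\mathcal E&=\{(s,h)=((1-\eps/2)\sin2\omega,\ 2+\tfrac32\cos2\omega):\omega\in\RR\},\\
\mathcal D&=\{y:\ \ell(y)=1,\ \max(y_1,y_2)\le y_0\le2-\eps\}.
\end{align*}
At $\tau=0$, the vertices of $\mathcal D$ are $(0,1)$ and $(\pm(1-\eps),2-\eps)$. They lie strictly inside $\mathcal E$, since $4/9<1$ and
\[
\Bigl(\frac{1-\eps}{1-\eps/2}\Bigr)^2+\frac{4\eps^2}9\le(1-\eps/2)^2+\frac{4\eps^2}9<1 .
\]
Fix $0<\tau<2\eps/7$ so small that $\mathcal D$ is still strictly inside $\mathcal E$. All three coordinates $y_i$ are positive on $\mathcal E$. Hence $\mathcal E$ is the image of the circle $(\cos\omega,\sin\omega)$ under three positive definite forms $(A_0,A_1,A_2)$ on $\RR^2$.

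\emph{Step 2: the covariance.} Extend each $A_i$ to $\RR^3$ by adding $x_3^2$. Apply Lemma \ref{embed} in the first two variables, and set any other components to zero. Put $F=J(\RR^2\times\{0\})$, $\varphi^\circ=J(0,0,1)$, and
\[
Y=(N,R_1/\rho,R_2/\rho),\qquad Q=\ell(Y).
\]
The spaces $F$, $\RR\varphi^\circ$ and $\LL$ are mutually $Q$-orthogonal. Using the $Q$-orthogonal projections onto them, define
\[
V(\varphi)=Q(P_F\varphi)+\frac{Q(P_\circ\varphi)}{1+\tau/2}+\frac{Q(P_\LL\varphi)}2 .
\]
Integration by parts shows that $Q(\eta,\cdot)$ is $\HH$-continuous for $\eta$ in these three spaces. So $V$ comes from a finite-rank covariance operator $\C$, which satisfies A1. We have $V\le Q$, with equality exactly on $F$, and $Y/V$ maps $F\setminus\{0\}$ onto $\mathcal E$. With all $r_j=\rho$, the vector $\varphi^\circ$ is feasible and has variance $1$. Thus $v_*(r)\ge1-\|\C'-\C\|$ for any covariance operator $\C'$.

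\emph{Step 3: no smoothing vector succeeds.} We show that $v_1(r)\le1/(2-\eps)$ in a neighborhood of $\C$. This finishes the proof, as $\eps$ is arbitrary. Otherwise there are $\C_m\to\C$ and feasible leading PCs $\psi_m$ of $\C_m$ with $V_m(\psi_m)>1/(2-\eps)$. Along a subsequence, $\psi_m\to\psi$ weakly and $y^m=Y(\psi_m)/V_m(\psi_m)\to y$. Then $\max(y_1,y_2)\le y_0\le2-\eps$, and $y\ge Y(\psi)/V(\psi)$ coordinatewise. Hence $\ell(y)\ge Q(\psi)/V(\psi)\ge1$, and $\bar y=y/\ell(y)$ lies in $\mathcal D$.

If $\ell(y)=1$, then $\psi\in F$ and $y=Y(\psi)/V(\psi)\in\mathcal E$. This is impossible because $\mathcal D$ and $\mathcal E$ are disjoint. So $\ell(y)>1$. Since $\bar y$ has positive coordinates, there is $K>1$ with $y^m\ge K\bar y$ for all large $m$.

The point $\bar y$ lies on a chord of $\mathcal E$. So there are $\eta^1,\eta^2\in F$ with $\sum_lV(\eta^l)=1$ and $\sum_lY(\eta^l)=\bar y$. Let $\Lambda_m\le0$ be the form belonging to $\psi_m$, and put $c_m=(\lambda_m,\rho\beta_{m1},\rho\beta_{m2})\ge0$. Using $\Lambda_m(\psi_m)=0$ and $\Lambda_m(\eta^l)\le0$, we obtain
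\[
1\ge c_m\cdot y^m\ge Kc_m\cdot\bar y\ge K\sum_lV_m(\eta^l)\to K,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-log}]
The upper bounds are in Lemma \ref{upper}, and $\kappa_{p,k}\le\kappa_{p,1}$. For the lower bound, fix $0<\eps<1-\theta$ and put
\[
d=\lceil p^\theta\log^2p\rceil,\qquad u=\sqrt{2(1-\theta-\eps)\log p}.
\]
Let $g_1,\dots,g_p$ be independent standard Gaussian vectors in $\RR^d$. The probability that some $|g_j|^2$ exceeds $(1+\eps)d$ is at most $pe^{-\eps^2d/8}\to0$. For a fixed unit $y$,
\[
P\{\max_j\langle g_j,y\rangle<u\}\le\exp\bigl(-p^{\theta+\eps-o(1)}\bigr).
\]
The sphere has a $(2d)^{-1/2}$-net of size at most $(1+2\sqrt{2d})^d$, whose logarithm is $p^{\theta+o(1)}$. By a union bound, for large $p$ we can fix the $g_j$ so that $|g_j|^2\le(1+\eps)d$ and
\begin{equation}\label{spike}
\max_j\langle g_j,y\rangle\ge u-1\quad\text{for every unit }y .
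\end{equation}

Apply Lemma \ref{transfer} on $\RR^d\times\RR$, with $x_*=(0,1)$, $\sigma=1+3\eps$, and
\[
q_0(y,t)=|y|^2,\qquad A_j(y,t)=\langle g_j,y\rangle^2+\eps|y|^2+\sigma t^2 .
\]
The form $\sum_ib_iq_i$ does not involve $t$. On $\RR^d$ it equals $b_0I+(1-b_0)\sigma I-\sum_{j\ge1}b_jA_j$. The last sum is positive semidefinite, with trace at most $(1-b_0)(1+2\eps)d$. Its $k$th smallest eigenvalue is thus at most $(1-b_0)(1+2\eps)d/(d-k+1)$. Since $k/d\to0$, the form $\sum_ib_iq_i$ has at least $k$ positive eigenvalues for large $p$, whatever $b$ is.

By (ii), the eigenvalue of $x$ is positive, so $x=(y,0)$. Now (i) and \eqref{spike} give $\kappa_{p,k}\ge(u-1)^2/(1+3\eps)$. Let $p\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sample}]
We regard a function of one variable as an element of $\WW$ by setting the other components to zero. Write $\|h\|_a^2=\|h\|^2+a\|h''\|^2$.

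\emph{Step 1: the population problem.} Suppose that a tuple satisfies $\sum_lN(\varphi^l)=1$ and $\sum_lR_j(\varphi^l)\le r_j$. By independence,
\[
\sum_lV(\varphi^l)\le\lambda_0\sum_{l,j}\|\varphi_j^l\|_a^2\le\lambda_0\|f\|_a^2 .
\]
Equality holds throughout exactly when
\begin{equation}\label{popul}
\varphi_j^l=y_j^lf\quad\text{with}\quad\sum_l(y_j^l)^2=1/p\text{ for all }j .
\end{equation}
So $v_*(r)=\lambda_0\|f\|_a^2$, and the solutions of \eqref{con} are $p^{-1/2}(s_jf)_j$ with $s\in\{\pm1\}^p$. They are leading PCs for $\alpha=(a,\dots,a)$.

\emph{Step 2: the Gaussian limit.} In Hilbert--Schmidt norm, $\widehat\C\to\C$, and the off-diagonal blocks of $\sqrt n\,\widehat\C$ satisfy a joint central limit theorem. Second moments suffice because the variables are independent. By Skorokhod's representation, we may assume that both convergences hold almost surely. Evaluating the limiting blocks at $(f,f)$ gives a symmetric matrix $G$ with zero diagonal. Its entries $G_{ij}$, $i<j$, are jointly Gaussian, centered and uncorrelated, with common variance $\langle\C_0f,f\rangle^2>0$. Also $\hat v_*(r)\to v_*(r)$.

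For $s\in\{\pm1\}^p$, put $D_s=\diag(s_j(Gs)_j)$. At the vector $(s_jy_j)_j$, the form $D_s-G$ equals $\sum_{i<j}s_is_jG_{ij}(y_i-y_j)^2$. Its kernel is almost surely $\RR s$, because a principal minor of order $p-1$ is a nonzero polynomial in $G$. Let $\Omega_s$ be the event $D_s-G\succeq0$. On it, $\pm s$ are almost surely the only maximizers of $z^\top Gz$ over $z\in\{\pm1\}^p$. The $2^{p-1}$ distinct events $\Omega_s$ are therefore almost surely disjoint. By symmetry, their union $\Omega$ has probability $\pi_p$.

\emph{Step 3: $\Omega$ is necessary.} Suppose that, along a subsequence, there are feasible $\psi_n\in\widehat\PC_1$ with $\widehat V(\psi_n)\to v_*(r)$. By Step 1, we may assume $\psi_n\to p^{-1/2}(s_jf)_j$ in $\HH$. Let $\Lambda_n\le0$ belong to $\psi_n$. The matrix $\Lambda_n(\psi_{ni},\psi_{nj})$ has zero row sums and off-diagonal entries $\widehat V(\psi_{ni},\psi_{nj})$. Hence, for all $y\in\RR^p$,
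\[
0\le-\Lambda_n\bigl((y_j\psi_{nj})_j\bigr)=\sum_{i<j}\widehat V(\psi_{ni},\psi_{nj})(y_i-y_j)^2 .
\]
Multiplying by $p\sqrt n$ and passing to the limit shows that $\Omega_s$ occurs. Thus $\limsup_n\hat v_1(r)/\hat v_*(r)<1$ almost surely outside $\Omega$.

\emph{Step 4: $\Omega$ is sufficient.} Fix an outcome with $D_s-G\succeq0$ and kernel $\RR s$. For large $n$, apply Lemma \ref{mix} to $\widehat\C$, obtaining $\lambda_n,\beta_n,\Lambda_n$ and $\varphi_n^l$. We show that $\ker\Lambda_n$ is eventually one-dimensional. The $\varphi_n^l$ are then multiples of one unit vector, which lies in $\widehat\PC_1$ and solves the sample problem.

Suppose instead that the dimension is at least two along a subsequence. Since $\lambda_n+\beta_n\cdot r\le\|\widehat\C\|$, we may assume that $(\lambda_n,\beta_n)\to(\lambda,\beta)$ and that the $\varphi_n^l$ converge weakly. Their limits have the form \eqref{popul}. For each $j$ some $y_j^l$ is nonzero, so the kernel equations give
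\[
\langle\C_0f,h\rangle=\lambda\langle f,h\rangle+\beta_j\langle f'',h''\rangle\quad\text{for all }h .
\]
If $\beta_j\ne\lambda_0a$, eliminating $\langle f'',h''\rangle$ by \eqref{uni} would make $f$ an eigenfunction of $\C_0$. Hence $\beta_j=\lambda_0a$ and $\lambda=\lambda_0$.

The $j$th diagonal block of $\Lambda_n$ therefore converges to $\langle\C_0\cdot,\cdot\rangle-\lambda_0\|\cdot\|_a^2$, in the operator norm given by $\|\cdot\|_a$. The top eigenvalue of this limit is zero, and it is simple and isolated. So the block has a top eigenvector $f_{nj}\to f$, and it is at most $-c\|\cdot\|_a^2$ on the $a$-orthogonal complement of $f_{nj}$, for a fixed $c>0$. Put $d_{nj}=-\sqrt n\,\Lambda_n(f_{nj})$.

Take any sequence $\varphi_n\in\ker\Lambda_n$ that is bounded in $\WW$. Decompose $\varphi_{nj}=z_{nj}f_{nj}+e_{nj}$ orthogonally for $\|\cdot\|_a$. The off-diagonal blocks of $\Lambda_n$ are $O(n^{-1/2})$, so testing against $e_{nj}$ gives $\|e_{nj}\|_a=O(n^{-1/2})$. Testing against $f_{nj}$ then gives
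\begin{equation}\label{eff}
d_{nj}z_{nj}=(Gz_n)_j+o(1).
\end{equation}
Applied to the $\varphi_n^l$, this shows that $\diag(d_{nj})$ converges to a diagonal matrix $D$ with $(D-G)y^l=0$ for all $l$. Restricting $\Lambda_n\le0$ to the span of the $f_{nj}$ gives $D-G\succeq0$. By \eqref{popul},
\[
\frac{\tr D}p=\sum_l(y^l)^\top Gy^l\le\sum_l(y^l)^\top D_sy^l=\frac{s^\top Gs}p .
\]
Thus $s^\top(D-G)s\le0$. It follows that $Ds=Gs$, that is, $D=D_s$.

Because the kernel has dimension at least two, we can choose $\varphi_n$ in it with $\sum_j\|\varphi_{nj}\|_a^2=1$ and $z_{n1}=0$. By \eqref{eff}, a limit point of $z_n$ is a nonzero vector in $\ker(D_s-G)=\RR s$ with first coordinate zero. This is impossible.

Steps 3 and 4 give the first limit by bounded convergence. They give the second by the reverse Fatou lemma, followed by $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
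For $p=2$ the condition is $G_{12}\ge0$. For $p=3$, write $x,y,z$ for the three weights. Apart from its zero eigenvalue, the form has two eigenvalues with sum $2(x+y+z)$ and product $3(xy+yz+zx)$. It is therefore nonnegative exactly when $x+y+z\ge(x^2+y^2+z^2)^{1/2}$. This is a circular cone whose half-angle has cosine $1/\sqrt3$. Its Gaussian measure is $(1-1/\sqrt3)/2$, which gives $\pi_3$.

For large $p$, scale the entries of $G$ to have variance one. On $\Omega_s$, every correlation matrix $Y$ satisfies $\tr GY\le\tr D_s=s^\top Gs$. Each $s^\top Gs$ is centered Gaussian with variance $2p(p-1)$, so
\[
P\{\max_ss^\top Gs>1.8\,p^{3/2}\}\le2^pe^{-0.81p}\to0 .
\]
Theorem 5(a) of \citet{montanari} gives $p^{-3/2}\max_Y\tr GY\to2$ in probability, where the maximum is over correlation matrices. The Gaussian diagonal in their model changes this maximum by only $O_P(\sqrt p)$. Hence $P(\Omega)\to0$.
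\end{proof}

\end{document}
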